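\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eqdef}{\ensuremath{\stackrel{\mbox{\upshape\tiny def.}}{=}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\cell}{\operatorname{cell}}

\title{Classification Fields in Closed Form:\\ Exact Rollout With Two Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classification field is an infinite hierarchy of clusters, grown by applying one refinement rule repeatedly. Li, Hong, Kratsios, S\'aez de Oc\'ariz Borde and McNicholas proved that a ReLU network can reproduce an $\varepsilon$-accurate truncation of such a field. Their network has width $\mathcal O(\varepsilon^{-\gamma})$ and, up to an aspect-ratio factor, depth $\widetilde{\mathcal O}(\varepsilon^{-3\gamma/2})$, where $\gamma$ is determined by the branching number and the scale. It comes from a deep memorization theorem that rests on bit extraction. We give a short proof that uses no outside result. The network is a single explicit sum with one $\ell^1$ tent per parent centre, and it is verified by substitution. The conclusion is also stronger: with the same order of width, the depth is $3$ for every $\varepsilon$ and every aspect ratio.
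\end{abstract}

\section{Introduction}

Hierarchical clustering ordinarily stops once the sample has been exhausted. The classification fields of Li et al.~\cite{li2026} continue indefinitely: a rule $r$ splits each cluster into $K$ subclusters, at a scale that shrinks by a factor $s$ per level. The main theorem of that paper, \cite[Theorem~4.1]{li2026}, says that $L=\mathcal O(\log(1/\varepsilon))$ levels approximate the whole field to within $\varepsilon$, and that a ReLU network of controlled size generates these levels exactly.

The first assertion comes down to a geometric series. The difficulty lies in the second, which is deduced from the memorization lemma of Kratsios, Debarnot and Dokmani\'c~\cite[Lemma~20]{kratsios2023}. That lemma extends a theorem of Vardi, Yehudai and Shamir~\cite{vardi2022}, whose proof projects the data onto a line, packs them into the binary digits of the weights, and unpacks them with a deep network. The resulting depth depends on how close together the cluster centres are, so their aspect ratio must be estimated as well, and it remains in the final bound. We therefore ask:

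\begin{center}
\fbox{\parbox{0.88\linewidth}{\itshape Can the network be written down directly, without memorization theory and without estimating the geometry of the centres?}}
\end{center}

It can. Bit extraction is a way to store $N$ values in far fewer than $N$ parameters, but the width allowed by the theorem already pays for a separate group of neurons at every centre. Let $Z$ be the finite set of centres at levels below $L$, and let $\delta>0$ be at most the $\ell^1$ distance between any two distinct points of $Z$. Our network is
\begin{equation}
\label{eq:network}
\hat r(x)\eqdef\sum_{z\in Z}\ReLU\!\Big(1-\frac{\|x-z\|_1}{\delta}\Big)\,r(z).
\end{equation}
The coefficient of $r(z)$ equals $1$ at $z$ and $0$ at the other points of $Z$, so $\hat r=r$ on $Z$. Because $|t|=\ReLU(t)+\ReLU(-t)$, two hidden layers compute $\hat r$.

This note has two contributions. First, it proves the full theorem of~\cite{li2026} from the definitions, using only~\eqref{eq:network}, an induction on the level, and geometric series. Second, it replaces the depth bound by the constant $3$, so the aspect ratio and the hypothesis of its polynomial growth disappear.

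\section{Related Work}

\paragraph{Classification fields.}
The model and the theorem are due to Li et al.~\cite{li2026}, whose proof is the only earlier one we know. Two short steps of our argument are theirs: the tail estimate for the cell metric, and the observation that matching the rule at the parent centres reproduces all centres and cells. We prove both again. What we replace is the construction of the network and its size analysis, \cite[Lemma~C.5 and Proposition~C.6]{li2026}, together with the results of~\cite{kratsios2023,vardi2022} behind them.

\paragraph{Interpolation by localized functions.}
Fitting data with one bump per point is a standard device, and we do not claim it as new. M\"ucke and Steinwart~\cite{mucke2019} use it with two hidden ReLU layers, and Wojtowytsch~\cite{wojtowytsch2022} uses it with radial bumps. Petersen and Zech~\cite[Chapter~9]{petersen2024} compute the $\ell^1$ norm with $2d$ neurons, as we do, in their treatment of Lipschitz interpolation. Our point is that this device already meets, and improves on, the size bounds of~\cite{li2026}.

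\paragraph{Shallow memorization.}
One hidden layer with about $N$ neurons is known to fit $N$ points. See~\cite{huang1991,sartori1991} for threshold units and~\cite{zhang2017,devore2021} for ReLU units. The ReLU construction of Zhang et al.~\cite{zhang2017} could also be used here. It chooses a direction that separates the points, sorts their projections, and solves a triangular linear system. Formula~\eqref{eq:network} needs none of these steps, since its output weights are the values $r(z)$ themselves. Narrower memorizers exist~\cite{yun2019}, and we make no claim that our width is optimal.

\section{Infinite Depth Hierarchies}
\label{s:model}

We recall the objects of~\cite{li2026}. Throughout, $1\le p<\infty$, $0<s<1$ and $0<\lambda_{\min}\le\lambda_{\max}\le1$, while $d\ge1$ and $K\ge2$ are integers. We write $[K]\eqdef\{1,\dots,K\}$. Hausdorff distances and ReLU multilayer perceptrons (MLPs) are defined in Appendix~\ref{s:prelim}.

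\subsection{Hierarchical Generators}

A \emph{classification field generator} (CFG) is a map $r=(r_1|\cdots|r_K):\R^d\to\R^{d\times K}$ for which, with some $s_{\operatorname{sep}}>0$,
\[
\lambda_{\min}\le\|r_k(x)\|_2\le\lambda_{\max},
\qquad
\|r_k(x)-r_j(x)\|_2\ge s_{\operatorname{sep}}\quad(j\ne k)
\]
at every $x$ in the Euclidean unit ball. The map may be discontinuous.

\subsection{The Graphical Model}

\paragraph{Vertices.}
An \emph{address} is a finite word $\alpha$ over $[K]$, and its length $|\alpha|$ is its \emph{level}. Given a root $x_0\in\R^d$, put $x_\varnothing\eqdef x_0$ and $C_\varnothing\eqdef\{y:\|y-x_0\|_p\le\lambda_{\max}\}$. The remaining centres and cells are
\begin{equation}
\label{eq:rollout}
\begin{aligned}
x_{\alpha k}&\eqdef x_\alpha+s^{|\alpha|+1}r_k(x_\alpha),\\
C_{\alpha k}&\eqdef\big\{y\in C_\alpha:\ \|y-x_{\alpha k}\|_p\le\|y-x_{\alpha j}\|_p\text{ for all }j\in[K]\big\}.
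\end{aligned}
\end{equation}
The triple $(r,x_0,s)$ is \emph{admissible} when the CFG bounds apply at every centre and every cell is non-empty and compact. The geometric vertices are the pairs $v_\alpha\eqdef(C_\alpha,x_\alpha)$, so two addresses with the same cell and centre give the same vertex. The depth-$L$ \emph{truncation} is $Y_L\eqdef\{v_\alpha:|\alpha|\le L\}$.

The \emph{rollout} of another map $\hat r:\R^d\to\R^{d\times K}$ is the family $(\hat C_\alpha,\hat x_\alpha)$ obtained from the same root data by using $\hat r$ in~\eqref{eq:rollout}.

\paragraph{Edges and the cell metric.}
For each $\alpha$ and $k$, an edge joins $v_\alpha$ to $v_{\alpha k}$, with weight
\[
W_{\cell}(\alpha,k)\eqdef s^{|\alpha|}\lambda_{\max}\,d_{H,p}(C_\alpha,C_{\alpha k}).
\]
The distance $d_{\cell}$ between two vertices is the infimum of the total weights of the undirected paths joining them. The \emph{completed classification field} $(X_{\cell},\overline d_{\cell})$ is the completion of the vertex set, and $Y_L$ is regarded as a subset of it. In degenerate cases, points at distance zero are identified in the completion and repeated edges are all kept. Appendix~\ref{s:repeated} shows that the second convention does not affect the result.

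\section{Theoretical Guarantees}

Two constants govern the accuracy and the size of the network:
\[
c\eqdef\frac{2\lambda_{\max}^2}{1-s},
\qquad
\gamma\eqdef\frac{\log K}{-\log s}.
\]

\begin{theorem}[Constant-Depth Realization of the Classification Field]
\label{thm:main}
Let $r$ be a CFG with $(r,x_0,s)$ admissible. Let $0<\varepsilon<1$ and
\[
L_\varepsilon\eqdef\max\left\{2,\left\lceil\frac{\log(c/\varepsilon)}{-\log s}\right\rceil\right\}.
\]
There is a ReLU MLP $\hat r:\R^d\to\R^{d\times K}$ such that:
\begin{enumerate}
\item[(i)] $(\hat C_\alpha,\hat x_\alpha)=(C_\alpha,x_\alpha)$ whenever $|\alpha|\le L_\varepsilon$, so the depth-$L_\varepsilon$ rollout of $\hat r$ is $Y_{L_\varepsilon}$;
\item[(ii)] $d_H^{\overline d_{\cell}}(Y_{L_\varepsilon},X_{\cell})\le\varepsilon$;
\item[(iii)] $\hat r$ has depth $3$ and width at most $4d\max\{K,(c/\varepsilon)^\gamma\}=\mathcal O(\varepsilon^{-\gamma})$.
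\end{enumerate}
\end{theorem}

Appendix~\ref{s:proof} contains the proof. The hypotheses, the level $L_\varepsilon$, conclusions (i) and (ii), and the order of the width are those of~\cite[Theorem~4.1]{li2026}. The depth bound there is
\[
\widetilde{\mathcal O}\!\left(\varepsilon^{-3\gamma/2}\left[1+\frac{\log_+(B_\varepsilon)}{\log(1/\varepsilon)}\right]\right),
\]
where $B_\varepsilon$ bounds the ratio of the largest to the smallest distance between distinct parent centres. The expression in parentheses is at least $1$, so depth $3$ satisfies this bound whatever $B_\varepsilon$ is. It also satisfies the bound $\widetilde{\mathcal O}(\varepsilon^{-3\gamma/2})$, which~\cite{li2026} obtains when $B_\varepsilon\le\varepsilon^{-\mathcal O(1)}$. Theorem~\ref{thm:main} thus implies every assertion of the original theorem.

\section{Conclusion}

A sum of tents realizes any finite truncation of a classification field with two hidden layers. Closely spaced centres make the weight $1/\delta$ in~\eqref{eq:network} large, but they add no neurons and no layers. As in the original theorem, the network is built from the values of $r$ at all levels below $L_\varepsilon$. The result concerns representation, and gives no guarantee for learning those levels from a shorter prefix.

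\appendix

\section{Preliminaries}
\label{s:prelim}

\paragraph{Hausdorff distance.}
For non-empty subsets $A,B$ of a space with metric $\rho$,
\[
d_H^\rho(A,B)\eqdef\max\Big\{\sup_{a\in A}\rho(a,B),\ \sup_{b\in B}\rho(b,A)\Big\}.
\]
We write $d_{H,p}$ when $\rho$ is the $\ell^p$ metric on $\R^d$.

\paragraph{ReLU multilayer perceptrons.}
A ReLU MLP of \emph{depth} $\Delta$ is a composition of $\Delta$ affine maps, with $\ReLU(t)\eqdef\max\{t,0\}$ applied to every coordinate between consecutive maps. It has $\Delta-1$ hidden layers, and its \emph{width} is the largest dimension of a layer. We identify $\R^{d\times K}$ with $\R^{dK}$.

\section{Proof of Theorem~\ref{thm:main}}
\label{s:proof}

We bound the distance from a truncation to the full field, check that the sum of tents is a network, and then combine the two facts.

\subsection{Comparison Inequality}

The following estimate and its argument come from~\cite[Proposition~C.1]{li2026}.

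\begin{lemma}[Truncation error]
\label{lem:tail}
For an admissible triple and every $L\ge0$, we have $d_H^{\overline d_{\cell}}(Y_L,X_{\cell})\le cs^L$.
\end{lemma}

\begin{proof}
Every cell is a non-empty subset of $C_\varnothing$, which has $\ell^p$-diameter $2\lambda_{\max}$. Hence
\begin{equation}
\label{eq:edge}
W_{\cell}(\alpha,k)\le2\lambda_{\max}^2s^{|\alpha|}.
\end{equation}
A vertex $v_\alpha$ with $|\alpha|>L$ is joined to $Y_L$ through its ancestors by a path of weight at most $\sum_{l\ge L}2\lambda_{\max}^2s^l=cs^L$. The closed set $\{\xi\in X_{\cell}:\overline d_{\cell}(\xi,Y_L)\le cs^L\}$ therefore contains every vertex. The vertices are dense, so this set is $X_{\cell}$. Since $Y_L\subseteq X_{\cell}$, the claim follows.
\end{proof}

\subsection{Memorization Lemma}

\begin{lemma}[Interpolation by tents]
\label{lem:tents}
Let $Z\subset\R^d$ have $N\ge1$ points and let $f:Z\to\R^m$. Some ReLU MLP with two hidden layers, of sizes $2dN$ and $N$, agrees with $f$ on $Z$.
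\end{lemma}

\begin{proof}
Since $Z$ is finite, there is $\delta>0$ with $\|z-z'\|_1\ge\delta$ for all distinct $z,z'\in Z$. For $z\in Z$ and $1\le i\le d$, define the first hidden layer, the second hidden layer and the output by
\begin{align*}
u^{\pm}_{z,i}(x)&\eqdef\ReLU\big(\pm(x_i-z_i)\big),\\
h_z(x)&\eqdef\ReLU\Big(1-\frac1\delta\sum_{i=1}^d\big(u^+_{z,i}(x)+u^-_{z,i}(x)\big)\Big),\\
\Phi(x)&\eqdef\sum_{z\in Z}h_z(x)f(z).
\end{align*}
The sum inside $h_z$ equals $\|x-z\|_1$. Thus $h_z(z)=1$, and $h_z(z')=0$ for every other $z'\in Z$. It follows that $\Phi=f$ on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L\eqdef L_\varepsilon$ and $t\eqdef\log(c/\varepsilon)/(-\log s)$. Then
\[
s^t=\varepsilon/c,\qquad K^t=(c/\varepsilon)^\gamma,\qquad t\le L\le1+\max\{1,t\}.
\]
Let $Z\eqdef\{x_\alpha:|\alpha|<L\}$, and let $\hat r$ be the network of Lemma~\ref{lem:tents} for $f=r|_Z$. This is the network~\eqref{eq:network}.

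(i) We use induction on the level. The roots agree by definition. If $|\alpha|<L$ and $(\hat C_\alpha,\hat x_\alpha)=(C_\alpha,x_\alpha)$, then $\hat x_\alpha\in Z$, so $\hat r(\hat x_\alpha)=r(x_\alpha)$. The first line of~\eqref{eq:rollout} gives $\hat x_{\alpha k}=x_{\alpha k}$ for all $k$, and the second then gives $\hat C_{\alpha k}=C_{\alpha k}$.

(ii) By Lemma~\ref{lem:tail}, the distance is at most $cs^L\le cs^t=\varepsilon$.

(iii) The depth is $3$. Since $K\ge2$,
\[
N\eqdef|Z|\le\sum_{l=0}^{L-1}K^l\le2K^{L-1}\le2\max\{K,(c/\varepsilon)^\gamma\}.
\]
The layers have dimensions $d$, $2dN$, $N$ and $dK$, and each of these is at most $4d\max\{K,(c/\varepsilon)^\gamma\}$.
\end{proof}

\section{Additional Results}

The proof of Theorem~\ref{thm:main} is complete and does not use this appendix.

\subsection{One Hidden Layer}

If the closed form is given up, one hidden layer can be removed. The construction below is a variant of the classical point-by-point one~\cite{huang1991,sartori1991,zhang2017,devore2021}, with the points ordered by norm.

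\begin{proposition}[Depth two]
Theorem~\ref{thm:main} also holds with a network of depth $2$ whose hidden layer has fewer than $2\max\{K,(c/\varepsilon)^\gamma\}$ neurons.
\end{proposition}

\begin{proof}
It suffices to match $r$ on $Z$ with $N-1$ neurons. List $Z$ as $z_1,\dots,z_N$ in order of non-decreasing Euclidean norm. For $j<i$,
\[
2\langle z_i,z_j\rangle=\|z_i\|_2^2+\|z_j\|_2^2-\|z_i-z_j\|_2^2<2\|z_i\|_2^2.
\]
So, for $i\ge2$, the neuron $\phi_i(x)\eqdef\ReLU\big(\langle z_i,x\rangle-\max_{j<i}\langle z_i,z_j\rangle\big)$ vanishes at $z_1,\dots,z_{i-1}$ and is positive at $z_i$. Start from the constant map $g_1\eqdef r(z_1)$ and set
\[
g_i(x)\eqdef g_{i-1}(x)+\frac{\phi_i(x)}{\phi_i(z_i)}\big(r(z_i)-g_{i-1}(z_i)\big).
\]
By induction, $g_i$ agrees with $r$ at $z_1,\dots,z_i$. Take $\hat r=g_N$.
\end{proof}

\subsection{Repeated Edges}
\label{s:repeated}

Several pairs $(\alpha,k)$ may give the same directed edge $v_\alpha\to v_{\alpha k}$. Lemma~\ref{lem:tail} remains true if this edge is kept only once, with the weight of any one of those pairs.

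To see this, let $\ell(v)$ be the least level of an address of $v$. If $\ell(v)>L$, write $v=v_{\alpha k}$ with $|\alpha k|=\ell(v)$. Any pair $(\beta,j)$ giving the edge $v_\alpha\to v$ has $v_{\beta j}=v$, and hence $|\beta|\ge\ell(v)-1$. By~\eqref{eq:edge}, the edge has weight at most $2\lambda_{\max}^2s^{\ell(v)-1}$. Since $\ell(v_\alpha)<\ell(v)$, repeating this step reaches $Y_L$ with total weight at most $\sum_{l\ge L}2\lambda_{\max}^2s^l=cs^L$. The passage to the completion is unchanged.

\end{document}
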